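\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\renewcommand{\bar}{\overline}
\newcommand{\ee}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\slq}{SLQ}
\allowdisplaybreaks

\begin{document}

\title{The Mean-Field Equilibrium of the SLQ($d$) Entanglement Switch Is Globally Stable Under Fast Back-off and Can Fail Under Slow Back-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Entanglement Generation Switch (EGS) shares $m$ resources among $n$ request queues. Under the $\slq(d)$ policy, a free resource samples $d$ queues and serves the longest. If all of them are empty, it backs off for an exponential time of rate $\gamma$. We consider a homogeneous system with Poisson arrivals, exponential service of rate $\mu$, load $\ee<1$ and fixed ratio $m/n$. Yau, Vasantam and Vardoyan found the unique finite-mean equilibrium of its mean-field limit. They left open whether this equilibrium is globally stable and whether it describes the stationary switch. We show that both answers depend on the back-off rate. If $\gamma>\mu\ee/(1+\ee)$, both are positive for every $d$, and the stationary error is $O(n^{-1/2})$. If $d=1$, both are positive for every $\gamma$. For every $d\ge2$, however, the equilibrium is linearly unstable when $\gamma$ is sufficiently small. If $m/n$ is also below a threshold depending on $d$ and $\ee$, then for all small $\gamma$ the stationary distributions do not converge to the equilibrium. In that regime the average response time of a large switch is of order $1/\gamma$, whereas the equilibrium predicts order $\log\log(1/\gamma)$.
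\end{abstract}

\section{Introduction}
Applications of quantum networks consume entangled states, and the hardware that creates these states is scarce. An Entanglement Generation Switch (EGS) \cite{GVW} lets many pairs of nodes share a pool of such hardware, for example Bell state analyzers. The switch therefore needs a rule for choosing the next pair to serve.

Yau, Vasantam and Vardoyan \cite{YVV} proposed the Service-the-Longest-Queue among $d$ choices policy, $\slq(d)$. It includes a back-off mechanism, whose rate $\gamma$ can be lowered to save classical communication. Their main theorem states that, at any load $\ee<1$, the mean-field equations have exactly one equilibrium with finite average queue size. To justify using this equilibrium as a performance estimate, one must show that the stationary switch approaches it as the number $n$ of queues grows. They left this open, together with global stability of the equilibrium, which would imply it. To our knowledge, both properties were known only when $\gamma$ equals the service rate $\mu$ \cite{AD}.

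We prove both properties on a wide range of parameters and show that both are false in general. We work in the homogeneous Markovian model of \cite{YVV}, with $\ee<1$ and a fixed server-to-queue ratio $r$. Our contributions are as follows:
\begin{itemize}[noitemsep,topsep=0pt,leftmargin=*]
\item For every $d$ and $\gamma>\mu\ee/(1+\ee)$, which includes all $\gamma\ge\mu/2$, we prove global stability. The stationary queue size distribution and the average response time are within $O(n^{-1/2})$ of their predicted values (Theorem~\ref{thm:stable});
\item For $d=1$, we prove global stability and stationary convergence for every $\gamma>0$ (Theorem~\ref{thm:one});
\item For every $d\ge2$, every load and every $r$, we prove that the equilibrium is linearly unstable for all sufficiently small $\gamma$ (Theorem~\ref{thm:linear});
\item For every $d\ge2$, every load and all sufficiently small $r$, we prove that stationary convergence and global stability fail for all sufficiently small $\gamma$. As $n\to\infty$ and then $\gamma\to0$, the average response time has order $1/\gamma$, while the predicted one has order $\log\log(1/\gamma)$ (Theorem~\ref{thm:fail}).
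\end{itemize}
In particular, $d=1$ is the only number of choices for which the equilibrium is globally stable for all parameters.

Section~\ref{sec:back} gives background. Section~\ref{sec:model} defines the model and studies the stability of the equilibrium. Section~\ref{sec:slow} treats the stationary switch under slow back-off, and Section~\ref{sec:conc} concludes.

\section{Background and Related Work}\label{sec:back}
\subsection{The $d$-Choices Policies}
In the classical $d$-choices policy, an arriving job joins the shortest of $d$ sampled queues \cite{VDK,Mit}. Under $\slq(d)$ it is the servers that sample. Busy and idle servers do so at different rates when $\gamma\ne\mu$, so the total sampling rate depends on the state. If $\gamma<\mu$, longer queues keep more servers busy and thereby raise the sampling rate. This negative feedback destroys the coordinatewise monotonicity used in the classical stability proofs.

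\subsection{Related Work}
For $\gamma=\mu$, the mean-field queue dynamics are those of Alanyali and Dashouk \cite{AD}. Using monotonicity, they proved coordinatewise convergence of trajectories and convergence of the stationary distributions, without a rate. Our level-by-level integrability argument in Theorem~\ref{thm:stable} follows theirs and that of \cite{VDK}. Dieker and Suk \cite{DS} studied the same dynamics with $d$ growing in $n$. Ying \cite{Ying} and Gast \cite{Gast} obtained stationary error rates for general mean-field models, taking stability as a hypothesis.

It is known that a unique equilibrium need not attract all trajectories. Bena\"im and Le Boudec \cite{BLB} emphasized this, and Rybko, Shlosman and Vladimirov \cite{RSV} constructed a multiclass network with an oscillating mean-field limit. Stolyar and Yudovina \cite{SY} found locally unstable equilibria for a longest-queue rule with several customer classes and server pools. Our system has one class and identical servers, and we determine the order in $\gamma$ of its stationary delay.

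We also borrow three general ideas: relative entropy as a Lyapunov function \cite{BDFR}, exponential potentials for $d$-choices processes \cite{PTW}, and the comparison of exponentially small entrance and exit probabilities \cite{FW}.

\section{Model and Mean-field Analysis}\label{sec:model}
In this section, we recall the model of \cite{YVV} and its equilibrium. We then give conditions for stability and for instability.

\subsection{Model and Assumptions}
There are $n$ flows and $m=rn$ servers. Limits in $n$ are taken along values for which $m$ is an integer. Each flow receives jobs as an independent Poisson process of rate $\lambda$. A busy server completes its job at rate $\mu$ and then samples at once. An idle server samples at rate $\gamma>0$. A sample consists of $d$ queues drawn uniformly with replacement. The server takes a job from the longest one, breaking ties uniformly. If all $d$ queues are empty, the sampling fails and the server is idle.

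We assume throughout that $\ee=\lambda/(r\mu)<1$. Except in the statement of Theorem~\ref{thm:fail}, we choose the time unit so that $\lambda=1$; thus $\mu=1/(r\ee)$. We write $\bar u=1-u$, $\alpha=\gamma/\mu$ and $g(u)=1-(1-u)^d$.

Let $Q_f$ be the number of waiting jobs of flow $f$, and let $B=mY$ be the number of busy servers. Let $X_i$ be the fraction of flows with $Q_f\ge i$, and let $V=\sum_{i\ge1}X_i$ be the average queue size. Samplings occur at total rate $n\sigma$, where
\[
\sigma=\sigma(Y)=(\alpha\bar Y+Y)/\ee .
\]
A queue of size $j\ge1$ is therefore served at rate
\begin{equation}\label{eq:rate}
\sigma_f=\sigma\sum_{l=0}^{d-1}\bar X_{j+1}^{\,l}\bar X_j^{\,d-1-l}\le d\sigma\bar X_{j+1}^{\,d-1}.
\end{equation}
We set $\sigma_f=0$ for empty queues, so $\sigma_f$ is nondecreasing in $Q_f$. By Little's law, the stationary average response time is $\E V/\lambda+1/\mu$.

Let $\cL$ be the generator of the irreducible chain $(Q,B)$. We use the \emph{drift bound}: if $F,f_1,f_2\ge0$ and $\cL F\le f_2-f_1$, then $\E f_1\le\E f_2$ in stationarity. This is \cite[Theorem 14.3.7]{MT} for the uniformized chain. The letters $c$ and $C$ denote positive constants that may change from line to line.

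\subsection{Equilibrium State of the Mean-Field}
With $\eta=y/\ee-1$, $\sigma=\sigma(y)$ and $x_0=1$, the mean-field equations (MFEs) of \cite{YVV} read
\begin{align}
\dot x_i&=x_{i-1}-x_i-\sigma\,(g(x_i)-g(x_{i+1})),\label{eq:x}\\
\dot\eta/\mu&=\sigma g(x_1)-1-\eta.\label{eq:y}
\end{align}
Their right-hand sides are also the exact drifts of the finite system. The state space $\cS$ consists of the pairs $(x,y)$ with $1\ge x_1\ge x_2\ge\dots\ge0$, $\sum_i x_i<\infty$ and $y\in[0,1]$.

Put $\rho=1/\sigma(\ee)\in(0,1)$. By \cite[Theorem 2]{YVV}, the only equilibrium in $\cS$ is $(\pi,\ee)$, where
\[
\pi_0=1,\qquad g(\pi_{i+1})=\rho\pi_i,\qquad \pi_i\le\rho^i .
\]
We call it \emph{globally stable} if $\sum_i|x_i(t)-\pi_i|+|y(t)-\ee|\to0$ for every initial state in $\cS$.

\begin{lem}\label{lem:finite}
The chain is positive recurrent for all $n$ and $\gamma$, and $\sup_n\E V<\infty$. If $\gamma\le\mu$, then $\E V\le(1+r)/(\alpha\bar\ee)$. If the equilibrium is globally stable, then in stationarity $X_i\to\pi_i$ and $Y\to\ee$ in probability as $n\to\infty$.
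\end{lem}
\begin{proof}
Let $N=nV$. The longest sampled queue has expected size at least $V$. Jobs leave the system at rate $n(1+\eta)$. Hence
\begin{align*}
\cL\textstyle\sum_fQ_f^2&\le2N(1-\sigma)+n(1+\sigma),\\
\cL(N+B)^2&=-2n(N+B)\eta+n(2+\eta).
\end{align*}
If $\alpha\ge1$, then $\sigma\ge1/\ee>1$ and we use the first line. If $\alpha\le1$, we use
\[
F=\textstyle\sum_fQ_f^2-(1-\alpha)(N+B)^2/n,
\]
which is bounded below because $\sum_fQ_f^2\ge N^2/n$. Since $\sigma-1=\alpha\bar\ee/\ee+(1-\alpha)\eta$, we get
\[
\cL F\le-2\alpha\bar\ee N/\ee+2(n+m)/\ee .
\]
Foster's criterion and the drift bound give the claims on recurrence and on $\E V$.

The last claim follows by a standard argument (cf.\ \cite{BLB}). The drift is Lipschitz in the norm $|y|+\sum_i2^{-i}|x_i|$. In this norm, the martingale part is $O(n^{-1/2})$ in mean on bounded time intervals. By Gr\"onwall's inequality, every limit point of the stationary laws in the product topology is invariant for the MFEs. By Fatou's lemma it is carried by $\cS$. Global stability forces it to be the point mass at $(\pi,\ee)$.
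\end{proof}

\subsection{Global Stability of the Mean-Field}
Set $z_i=x_i-\pi_i$, $\Delta_i=g(x_i)-g(\pi_i)$, $q_i=\pi_{i-1}-\pi_i$ and $\theta=(1-\alpha)\rho<1$. Then $\rho\sigma=1+\theta\eta$, and the MFEs become
\begin{align}
\dot z_i&=z_{i-1}-z_i-\sigma(\Delta_i-\Delta_{i+1})-\theta q_i\eta,\label{eq:z}\\
\dot\eta/\mu&=\sigma\Delta_1-(1-\theta)\eta.\label{eq:eta}
\end{align}

\begin{thm}\label{thm:stable}
Let $d\ge1$ and $\gamma>\mu\ee/(1+\ee)$. Then $(\pi,\ee)$ is globally stable. There is a constant $C$, independent of $n$, such that in stationarity
\[
\E\Big[\sum_{i\ge1}|X_i-\pi_i|+|Y-\ee|\Big]\le\frac{C}{\sqrt n}.
\]
\end{thm}
\begin{proof}
The hypothesis is equivalent to $\theta<1/2$, so $\kappa=1-\theta-|\theta|$ is positive. The numbers $\Delta_j$ and $z_j$ have the same sign, and $\bar\pi_j^{\,d-1}|z_j|\le|\Delta_j|\le d|z_j|$. Also, $\sigma$ is bounded away from zero and $\bar\pi_j^{\,d-1}/\rho\to1/\rho>1$. Hence there are $c_j>0$ and $j_0$ such that
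\begin{align}
\sigma|\Delta_j|&\ge c_j|z_j| &&(j\ge1),\label{eq:low1}\\
\sigma|\Delta_j|&\ge(1+c)|z_j|-C|\eta||z_j| &&(j\ge j_0).\label{eq:low2}
\end{align}

\emph{Trajectories.} Let $Z_j=\sum_{i\ge j}|z_i|$. Multiply \eqref{eq:z} by the sign of $z_i$ and sum over $i\ge j$. For almost every $t$, this gives
\begin{equation}\label{eq:Z}
\dot Z_j\le|z_{j-1}|-\sigma|\Delta_j|+|\theta|\pi_{j-1}|\eta|.
\end{equation}
Combining the case $j=1$ with \eqref{eq:eta}, we obtain
\[
\tfrac{d}{dt}\big(Z_1+|\eta|/\mu\big)\le-\kappa|\eta| .
\]
Thus $Z_1$ is bounded and $\int_0^\infty|\eta|<\infty$. Put $I_j=\int_0^\infty|z_j|$, so that $I_0=0$. By \eqref{eq:Z},
\begin{equation}\label{eq:Zint}
Z_j(t)+\int_0^t\sigma|\Delta_j|\le Z_j(0)+I_{j-1}+C\pi_{j-1}.
\end{equation}
Induction and \eqref{eq:low1} show that every $I_j$ is finite. The functions $z_j$ and $\eta$ are Lipschitz in time, so they tend to zero.

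Since $x_j$ is nonincreasing in $j$ and $Z_1$ is bounded, we have $\sup_t|z_j|\le C/j$. Now \eqref{eq:low2} and \eqref{eq:Zint} give $(1+c)I_j\le I_{j-1}+o(1)$ as $j\to\infty$. Hence $I_j\to0$, and then $\sup_tZ_j(t)\to0$ by \eqref{eq:Zint}. This proves global stability.

\emph{The finite system.} We now evaluate $z_i,\Delta_i,\eta,Z_j$ at $(X,Y)$. For $i\ge1$, let
\begin{gather*}
s_i=\sqrt{\pi_{i-1}/n},\qquad \hat z_i=X_i-\lfloor n\pi_i\rfloor/n,\\
\psi_i=(\hat z_i^2+s_i^2)^{1/2}-s_i .
\end{gather*}
Note that $|\hat z_i-z_i|\le\min(\pi_i,1/n)\le s_i$. Let $D_i^+$ and $D_i^-$ be the forward and backward difference quotients of $\psi_i$ with step $1/n$. They lie in $[-1,1]$ and differ by at most $1/(ns_i)$. Since $n\hat z_i$ is an integer, convexity gives $\hat z_iD_i^\pm\ge\psi_i\ge|\hat z_i|-s_i$. Therefore
\[
z_iD_i^\pm\ge|z_i|-3s_i,\qquad \Delta_iD_i^\pm\ge|\Delta_i|-3ds_i .
\]
Using $q_i/(ns_i)\le s_i$, we find
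\begin{align*}
\cL\psi_i&=(z_{i-1}-z_i)D_i^+-\sigma(\Delta_i-\Delta_{i+1})D_i^-\\
&\quad+q_i\big(D_i^+-(1+\theta\eta)D_i^-\big)\\
&\le|z_{i-1}|-|z_i|-\sigma|\Delta_i|+\sigma|\Delta_{i+1}|\\
&\quad+|\theta|q_i|\eta|+Cs_i .
\end{align*}
So $\Psi_j=\sum_{i\ge j}\psi_i$ satisfies
\begin{equation}\label{eq:Psi}
\cL\Psi_j\le|z_{j-1}|-\sigma|\Delta_j|+|\theta|\pi_{j-1}|\eta|+\frac{C\rho^{j/2}}{\sqrt n}.
\end{equation}

The variable $\eta/\mu=B/n-r\ee$ has jumps $\pm1/n$, at total rate at most $Cn$. For $\psi_0=(\eta^2/\mu^2+1/n)^{1/2}$, Taylor's formula and \eqref{eq:eta} give
\[
\cL\psi_0\le\sigma|\Delta_1|-(1-\theta)|\eta|+C/\sqrt n .
\]
Hence $F=\psi_0+\Psi_1$ has $\cL F\le-\kappa|\eta|+C/\sqrt n$. Its jumps are at most $2/n$, so $\cL F^2\le2F\cL F+C/n$. Moreover, $\E F\le C$ by Lemma~\ref{lem:finite}, and $Z_1\le F+C$. The drift bound for $F$ and $F^2$ yields
\begin{equation}\label{eq:etaZ}
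\E\big[(1+Z_1)|\eta|\big]\le C/\sqrt n .
\end{equation}
Applied to \eqref{eq:Psi}, the drift bound now gives
\[
\E[\sigma|\Delta_j|]\le\E|z_{j-1}|+C\rho^{j/2}/\sqrt n .
\]
By \eqref{eq:low1} and induction, $\E|z_j|\le C/\sqrt n$ for $j<j_0$. Summing over $j\ge j_0$ and using \eqref{eq:low2}, \eqref{eq:etaZ} and $\E Z_1<\infty$, we get
\[
c\sum_{j\ge j_0}\E|z_j|\le\E|z_{j_0-1}|+C/\sqrt n.\qedhere
\]
\end{proof}

With a single choice, no condition on $\gamma$ is needed.

\begin{thm}\label{thm:one}
If $d=1$, then $(\pi,\ee)$ is globally stable for every $\gamma>0$. Hence the stationary state converges to it in the sense of Lemma~\ref{lem:finite}.
\end{thm}
\begin{proof}
The sequence $u_i=x_i-x_{i+1}$, $i\ge0$, is the law of an $M/M/1$ queue with service rate $\sigma(y(t))$. For $t>0$, all $u_i$ and $y$ are positive. Put $J_i=u_i-\sigma u_{i+1}$, $u_i^*=\bar\rho\rho^i$ and
\[
H_M=\textstyle\sum_{i\le M}\big(u_i\log(u_i/u_i^*)-u_i+u_i^*\big).
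\]
As $u$ has finite mean, $H_M$ increases to a finite limit $H\ge0$. Summation by parts gives
\[
\dot H_M=-\sum_{i<M}J_i\Big(\log\frac{u_i}{\sigma u_{i+1}}+\log\rho\sigma\Big)-J_M\log\frac{u_M}{u_M^*}.
\]
The last term, with its sign, is at most $u_M\log(1/u_M)+CMu_{M+1}$. This bound tends to zero boundedly on compact time intervals.

Let $\tau=\sigma x_1$, so that $\sum_iJ_i=1-\tau$, and let $f(w)=(w-1)\log w$. The log-sum inequality and $M\to\infty$ give, in integrated form,
\[
\dot H\le-f(\tau)+(\tau-1)\log\rho\sigma .
\]
The variable $w=1+\eta$ satisfies $\dot w=\mu(\tau-w)$. The function
\[
S(w)=\frac1\mu\Big(f(w)-\int_1^w\log(1+\theta(v-1))\,dv\Big)
\]
is bounded below on $(0,1/\ee]$. Since $f$ is convex,
\begin{align*}
\tfrac d{dt}(H+S)&\le-f(\tau)+f'(w)(\tau-w)+\eta\log\rho\sigma\\
&\le-\eta\log\frac{1+\eta}{1+\theta\eta}.
\end{align*}
Because $\theta<1$, the right-hand side is negative unless $\eta=0$. It is therefore integrable, and $\eta\to0$ since $\eta$ is Lipschitz.

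Thus $\sigma\to1/\rho>1$. From some time on, the queue lies stochastically between two $M/M/1$ queues whose constant service rates are arbitrarily close to $1/\rho$. Started from a law with finite mean, their tail sequences converge in $\ell^1$ to geometric ones. Hence $x(t)\to\pi$ in $\ell^1$.
\end{proof}

\subsection{Instability of the Equilibrium State}
In this subsection, $d\ge2$, $\ee$ and $r$ are fixed and $\gamma\to0$. Put $\delta=1-\rho$ and $\Lambda=\log(1/\delta)$. Then $\delta\sim\alpha\bar\ee/\ee$ and $1-\theta=\delta/\bar\ee$. Let $a_i=d\bar\pi_i^{\,d-1}/\rho$, and let $\ell$ be the first index with $\bar\pi_\ell^{\,d-1}\ge3/4$. Thus $a_i\ge3/2$ for $i\ge\ell$. We write $\asymp$ for equality up to constant factors.

\begin{lem}\label{lem:pi}
We have $d^\ell\asymp\Lambda$, $\sum_{i\le\ell}d^{\ell-i}\bar\pi_i\le C$, and $\pi_i\le(2/3)^{i-\ell}$ for $i\ge\ell$. Consequently,
\[
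\textstyle\sum_{i\ge1}\pi_i=\log_d\log(\mu/\gamma)+O(1).
\]
\end{lem}
\begin{proof}
The recursion for $\pi$ reads $\bar\pi_{i+1}^{\,d}=\delta+\rho\bar\pi_i$. So $\bar\pi_1=\delta^{1/d}$, and $\bar\pi_i\le\bar\pi_{i+1}^{\,d}\le2\bar\pi_i$ for $i\ge1$. By induction,
\[
e^{-\Lambda/d^i}\le\bar\pi_i\le2e^{-\Lambda/d^i},
\]
which gives the first two claims. By concavity, $\rho\pi_i=g(\pi_{i+1})\ge g'(\pi_{i+1})\pi_{i+1}$. Hence $\pi_{i+1}\le\pi_i/a_{i+1}$, which gives the third. Together they imply $\sum_i\pi_i=\ell+O(1)$.
\end{proof}

\begin{thm}\label{thm:linear}
Fix $d\ge2$, $\ee\in(0,1)$ and $r>0$. For all sufficiently small $\gamma$, the linearization of the MFEs at $(\pi,\ee)$, acting on $\ell^1\times\mathbb C$, has an eigenvalue with positive real part.
\end{thm}
\begin{proof}
\emph{The characteristic equation.} The linearization is \eqref{eq:z}--\eqref{eq:eta} with $a_iz_i$ in place of $\sigma\Delta_i$. For a summable sequence $z$ with $z_0=0$ and sum $M$, define
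\[
R_i(z)=\sum_{j\le i}z_j-\bar\pi_iM=\pi_iM-\sum_{j>i}z_j .
\]
Suppose that $s\in\mathbb C$ and that $z$ solves
\begin{equation}\label{eq:rec}
a_{i+1}z_{i+1}=z_i+\pi_i+sR_i(z),\qquad i\ge0.
\end{equation}
Then $a_1z_1=1$. Subtracting consecutive equations gives
\[
z_{i-1}-(1+a_i)z_i+a_{i+1}z_{i+1}=sz_i-(1+sM)q_i .
\]
Take $\eta=-(1+sM)/\theta$. Then $(z,\eta)$ is an eigenvector with eigenvalue $s$ whenever
\[
\chi(s):=\theta+(s/\mu+1-\theta)(1+sM)=0 .
\]

\emph{The solution for $s=0$.} Call this solution $\zeta$, and its sum $M_0$. For $i\ge1$,
\begin{equation}\label{eq:api}
a_{i+1}\bar\pi_{i+1}=d(\bar\pi_i+\delta/\rho)=d\bar\pi_i\big(1+O(\sqrt\delta)\big).
\end{equation}
So $t_i=\delta d^i\zeta_i/\bar\pi_i$ satisfies $t_1=\rho$ and, for $i<\ell$,
\[
t_{i+1}=\big(1+O(\sqrt\delta)\big)\big(t_i+O(\Lambda\sqrt\delta)\big).
\]
Hence $\zeta_i=(1+o(1))\bar\pi_i/(\delta d^i)$, uniformly in $i\le\ell$. Put $A=1/(\delta d^\ell)\asymp1/(\delta\Lambda)$. For $i\ge\ell$, we have $\zeta_{i+1}\le\frac23(\zeta_i+\pi_i)$, so $\zeta_i\le CA(3/4)^{i-\ell}$. By Lemma~\ref{lem:pi}, $M_0\asymp A$.

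\emph{The solution for small $s$.} Use the norm $\|z\|=\sup_{i\ge1}|z_i|/\omega_i$, where $\omega_i=\bar\pi_i$ for $i\le\ell$ and $\omega_i=\bar\pi_\ell(3/4)^{i-\ell}$ for $i>\ell$. Then $\sum_i\omega_i\le C$ and $\|\zeta\|\le C/\delta$. The two formulas for $R_i$, used for $i\le\ell$ and $i>\ell$ respectively, give $\|R(z)\|\le C\ell\|z\|$.

Let $\Gamma$ map a sequence $(h_i)_{i\ge1}$ to the solution of $z_1=0$, $a_{i+1}z_{i+1}=z_i+h_i$. Since $a_{i+1}\omega_{i+1}\ge\frac98\omega_i$, we have $\|\Gamma\|\le8$. Equation \eqref{eq:rec} is $z=\zeta+s\Gamma R(z)$, which a Neumann series solves for $|s|\le c/\ell$. The sum $M$ is then analytic in $s$, and
\begin{equation}\label{eq:M}
M=M_0\big(1+\tau s+O(|s|^2\Lambda^2)\big),\qquad \tau=O(\Lambda^2).
\end{equation}
Here $\tau$ is real, and
\[
\tau M_0=\sum_{j\ge1}T_jR_j(\zeta),\qquad T_j=\sum_{i>j}\frac1{a_{j+1}\cdots a_i}.
\]
For $j<\ell$, \eqref{eq:api} and Lemma~\ref{lem:pi} give $T_j\asymp d^{j-\ell}/\bar\pi_j$. As $R_j(\zeta)\ge\zeta_j-M_0\bar\pi_j$, the $j$th term is at least $cA-CAd^{j-\ell}$. For $j\ge\ell$, we have $T_j\le2$ and $R_j(\zeta)\ge-CA(3/4)^{j-\ell}$. Thus $\tau M_0\ge(c\ell-C)A$, and so $\tau\to\infty$.

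\emph{An unstable root.} Let $\Omega=\sqrt{\mu/M_0}\asymp\sqrt{\delta\Lambda}$, and let $\nu=1/\mu+(1-\theta)M_0$, which is bounded. For $|u|\le2$, \eqref{eq:M} gives
\[
\chi(\Omega u)=1+u^2+\Omega(\nu u+\tau u^3)+O(\Omega^2\Lambda^2).
\]
Put $u_0=\sqrt{-1}+\Omega(\tau-\nu)/2$. On the circle $|u-u_0|=\Omega$,
\[
\chi(\Omega u)=2\sqrt{-1}\,(u-u_0)+O(\Omega^2\Lambda^4).
\]
Since $\Omega\Lambda^4\to0$, Rouch\'e's theorem gives a zero inside the circle. Its real part is positive once $\tau>\nu+2$.
\end{proof}

\section{The Stationary Switch Under Slow Back-off}\label{sec:slow}
Linear instability alone does not decide where the stationary distribution lies. In this section, we show that it can lie far from the equilibrium.

\begin{thm}\label{thm:fail}
For every $d\ge2$ and $\ee\in(0,1)$, there are $r_0,c>0$ with the following property. For each $r<r_0$ there is $\gamma_0>0$ such that, whenever $0<\gamma/\lambda<\gamma_0$, the stationary queue size satisfies
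\begin{equation}\label{eq:fail}
\liminf_{n\to\infty}\PP(Q_1\ge c\lambda/\gamma)\ge c .
\end{equation}
Moreover,
\[
\frac{c^2\lambda}{\gamma}\le\liminf_{n\to\infty}\E V\le\limsup_{n\to\infty}\E V\le\frac{(1+r)\mu}{\bar\ee\gamma},
\]
whereas $\sum_i\pi_i=\log_d\log(\mu/\gamma)+O(1)$ as $\gamma\to0$. For these parameters, the stationary tail probabilities do not converge to $\pi$, and the equilibrium is not globally stable.
\end{thm}

The intuition is as follows. While the queues are long, samplings rarely fail, so more and more servers become busy and the queues begin to shrink. The servers react only to empty queues. These appear late, because the fractions of queues below successive levels must build up one after another. When the reaction comes, many servers back off together, and the queues grow to size of order $1/\gamma$ again. We prove that this cycle is exponentially harder to leave than to enter.

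In the rest of this section, constants depend only on $d$ and $\ee$. Put
\[
L=\log\mu,\quad k=\lfloor\log_dL\rfloor,\quad w_j=\bar X_j,\quad p=w_1^d .
\]
Thus $p$ is the probability that a sampling fails. We first take $r$ small, which makes $k$ large. We then take $\gamma$ small depending on $r$, and finally $n$ large. In particular, $\gamma\le1\le\mu$ and $\sigma\le1/\ee$.

\subsection{Typical Sample Paths}
We first show that few queues are much shorter than the average.

\begin{lem}\label{lem:width}
With stationary probability at least $1-e^{-n}$,
\begin{equation}\label{eq:width}
(V-j)\,w_j\le k^{-1/3}V+Ck^{2/3}\quad\text{for all }j.
\end{equation}
\end{lem}
\begin{proof}
Let $\kappa=k^{-1/3}$ and $\vartheta=c\kappa$, with $c$ small. Define
\[
u_f=e^{\vartheta(Q_f-(1+\kappa)V)},\quad U_S=\prod_{f\in S}u_f,\quad e_s=\sum_{|S|=s}U_S .
\]
Let $|S|=s$. An arrival at $f$ changes $\log U_S$ by $\vartheta(\mathbf 1_{f\in S}-(1+\kappa)s/n)$, and a service at $f$ makes the opposite change. The squares of these changes sum over $f$ to at most $5\vartheta^2s$. We use $e^x-1\le x+x^2$ for $|x|\le1$, together with $\sigma_f\le d/\ee$ and $\sum_f\sigma_f\le n\sigma$. Summing over $S$ gives
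\[
\cL e_s\le\vartheta\sum_f\omega_f\big[-\kappa+C\vartheta+(1+\kappa)\sigma-\sigma_f\big],
\]
where $\omega_f=\sum_{S\ni f,\,|S|=s}U_S$. These weights are nondecreasing in $Q_f$ and sum to $se_s$.

Let $F=\{f:Q_f>(1+\kappa)V\}$ and $x=|F|/n$, so that $x\le1/(1+\kappa)$. If $F$ is nonempty, the average of $\sigma_f$ over $F$ is
\[
\sigma g(x)/x\ge\sigma(2-x)\ge\sigma(1+\kappa-\kappa^2).
\]
By Chebyshev's sum inequality, the terms with $f\in F$ contribute at most $-\frac12\vartheta\kappa\sum_{f\in F}\omega_f$. For $f\notin F$, we have $u_f\le1$ and so $\omega_f\le e_{s-1}$. Therefore
\[
\cL e_s\le-\tfrac12\vartheta\kappa se_s+C\vartheta ne_{s-1}.
\]
The drift bound and induction from $e_0=1$ give $\E e_s\le(Cn/\kappa)^s/s!$. Thus $\E\prod_f(1+u_f)\le e^{Cn/\kappa}$. By Markov's inequality, with probability at least $1-e^{-n}$,
\[
\textstyle\frac1n\sum_f(Q_f-(1+\kappa)V)^+\le C/\kappa^2 .
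\]
The average of $((1+\kappa)V-Q_f)^+$ exceeds the left-hand side by exactly $\kappa V$, and it is at least $(V-j)w_j$.
\end{proof}

We next control the noise. Consider a counting process $N$ with compensator $A$ and intensity $O(n)$, on an interval of fixed length. For fixed $b\in(0,1/2]$ and for $h\ge1$, except with probability $O(n^2e^{-h})$,
\begin{equation}\label{eq:poisson}
|N(s,t]-A(s,t]|\le bA(s,t]+h/b\quad\text{for all }s<t.
\end{equation}
Indeed, $N$ is a unit Poisson process run on the clock $A$. One applies the Chernoff bound with parameter $\pm b$ to that process on each of the $O(n^2)$ intervals with integer endpoints.

For $v\in(0,1)$, call a path \emph{$v$-regular} on an interval if, for all $s<t$ in it,
\begin{gather}
Y(t)-Y(s)\le\int_s^t\big(2\gamma-\tfrac12\mu pY\big)+\frac v{10},\label{eq:R1}\\
Y(t)-Y(s)\ge\int_s^t\big(\tfrac12\gamma\bar Y-2\mu p\big)-\frac v{10},\label{eq:R2}\\
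\Big|V(t)-V(s)-\int_s^t\Big(1-\frac Y\ee\Big)\Big|\le\frac{v(t-s)}{10}+2.\label{eq:R3}
\end{gather}
On a fixed interval and for large $n$, this holds with probability at least $1-e^{-cvm}$, uniformly in the initial state. To see this, note that $B$ increases at rate $m\gamma\bar Y(1-p)$ and decreases at rate $m\mu Yp$. Applying \eqref{eq:poisson} to these jumps with $b=1/2$ and $h=vm/40$ gives \eqref{eq:R1} and \eqref{eq:R2}. The count $nV+B$ increases at rate $n$ and decreases at rate $nY/\ee$. Taking $b=\ee v/20$ and $h=vm$ gives \eqref{eq:R3}, since $r$ is small.

Fix the constants
\[
C_1=\frac{200}{\ee\bar\ee},\qquad C_2=\sqrt{20C_1},\qquad v_0=\min\Big(\frac{\bar\ee}8,\frac{\ee}{3C_2}\Big).
\]
Put $H=2C_1v_0^2/\gamma$, and define the set of \emph{active} states by
\[
\cA=\{V\ge H\}\cup\{Y\le\ee/2\}.
\]
We rescale the lower tail by setting $b_j=\mu^{-1/d^j}$ and $\xi_j=w_j/b_j$. Then $b_{j+1}^d=b_j$ and $\mu p=\xi_1^d$.

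Run the stationary process on the whole time axis. Let $\cG$ be the event that the following hold on $[-\gamma^{-2},\gamma^{-2}]$.
\begin{enumerate}[label=(G\arabic*),noitemsep,leftmargin=*]
\item The path is $v_0$-regular.
\item Inequality \eqref{eq:width} holds at all times.
\item For $1\le j\le k$ and $s<t$, the increment $\xi_j(t)-\xi_j(s)$ is at most
\[
\int_s^t\big(\tfrac2\ee\xi_{j+1}^d-\tfrac12\xi_j+b_j\xi_{j-1}\big)+\mu^{-1/3}
\]
and at least
\[
\int_s^t\big(\tfrac\sigma2\xi_{j+1}^d-\tfrac2\ee\xi_j\big)-\mu^{-1/3}.
\]
\item For all integers $t$ and $h$ with $L^{3/2}\le h\le H$: if $w_h\le\ee/(4d)$ on $[t-h,t+1]$, then $w_1\le\mu^{-2/3}/h$ on $[t,t+1]$.
\end{enumerate}

\begin{lem}\label{lem:good}
There is $c_1>0$, depending only on $d$ and $\ee$, such that $\PP(\cG^c)\le e^{-c_1m}$ for large $n$.
\end{lem}
\begin{proof}
We have already treated (G1). The total jump rate is $O(n)$, so by Lemma~\ref{lem:width}, (G2) fails with probability $O(ne^{-n})$.

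The count $nw_j$ increases at rate $n\sigma(w_{j+1}^d-w_j^d)$ and decreases at rate $n(w_j-w_{j-1})$. Apply \eqref{eq:poisson} with $b=1/2$ and $h=m$, and divide by $nb_j$. This gives (G3), because $b_{j-1}/b_j\le b_j$ and $4r/b_j\le4r\sqrt\mu\le\mu^{-1/3}$.

For (G4), note from \eqref{eq:rate} that $\sigma_f\le1/4$ whenever $Q_f<h$ and $w_h\le\ee/(4d)$. By thinning, we may take all such services of $f$ to be points of a Poisson process of rate $1/4$. These processes and the arrival processes are mutually independent. Let $S_f$ count the points for $f$ in $[t-h,t+1]$, and let $A_f$ count the arrivals at $f$ in $[t-h,t]$.

Suppose that the hypothesis of (G4) holds and that $f$ is empty at some time in $[t,t+1]$. Either $f$ stayed below $h$ from time $t-h$ until then, or it came down from level $h$. Hence $S_f\ge\min(A_f,h-1)$, so $S_f\ge h/2$ or $A_f\le h/2$. The latter event has probability at most $2e^{-ch}$, independently over $f$. With $x=n\mu^{-2/3}/h$, it occurs for at least $x$ flows with probability at most
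\[
(2en\,e^{-ch}/x)^x\le\exp(-cn\mu^{-2/3}/2)\le e^{-m}.
\]
Here we used $h\ge L^{3/2}$ and $m=n/(\ee\mu)$. The number of pairs $(t,h)$ does not depend on $n$.
\end{proof}

\subsection{Delayed Response of the Servers}
Outside $\cA$, the average queue size cannot fall much below $k$. The servers, however, need a time of order $k$ to notice that it has come close to $k$. The next lemma makes both facts precise.

\begin{lem}\label{lem:delay}
Suppose that $\cG$ holds and the path avoids $\cA$ on $[0,T+k]$, where $T+k+1\le\gamma^{-2}$. Let $t\in[0,T]$.
\begin{enumerate}[label=(\alph*),noitemsep,leftmargin=*]
\item We have $V(t)\ge k-2\sqrt k$.
\item Suppose that $t\ge k^3$ and $V\ge k+k^{3/4}$ on $[t-k^3,t]$. Then $\mu p(t)\le V(t)^{-2}$. Moreover, $\mu p\le k^{-2}$ on $[t,t+c_2k]\cap[0,T]$, for a constant $c_2>0$.
\end{enumerate}
\end{lem}
\begin{proof}
We use the following comparison. Suppose that $u(t)-u(s)\le\int_s^t(f-cu)+e$ for all $s<t$. Then $u\le\tilde u+e$, where $\tilde u$ solves $\tilde u'=f-c\tilde u$ with the same initial value. This follows by considering the last time at which $u\le\tilde u$. The analogous lower bound also holds.

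(a) We claim that, for a large constant $R$,
\begin{equation}\label{eq:R}
\xi_j\le R\quad\text{on }[0,T],\qquad1\le j\le k.
\end{equation}
Suppose that $\xi_j(s)\ge R$. The lower bound in (G3) gives $\xi_j\ge cR$ on $[s,s+1]$. Outside $\cA$ we have $\sigma\ge1/2$. So if $j\ge2$, then
\[
\xi_{j-1}(s+1)\ge cR^d-1\ge R .
\]
Repeating this step, we find a unit interval in $[0,T+k]$ on which $\mu p\ge(cR)^d$. By \eqref{eq:R1} and $Y>\ee/2$, the process $Y$ then falls by more than one, which is impossible. This proves \eqref{eq:R}.

For $j=k-\lceil\sqrt k\,\rceil$, \eqref{eq:R} gives $w_j\le R\exp(-d^{\sqrt k})\le1/k$. Hence $V\ge j(1-w_j)\ge k-2\sqrt k$.

(b) Let $j_*=k-J_0$ for a constant $J_0$, and put
\[
\phi_j=\frac{\ee}{16d^3}\,d^{3(j-j_*)},\qquad1\le j\le j_* .
\]
Then $\frac2\ee\phi_{j+1}^d\le\phi_j/8$ for $j<j_*$. Since $b_j\le\exp(-d^{k-j})$, we can choose $J_0$ so that $Rb_j\le\phi_j/8$ for all $j\le j_*$. Also $\phi_1\asymp L^{-3}$, so $\mu^{-1/3}\le\phi_j/4$.

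On $[t-k^3,t]$, (G2) gives $w_{j_*}\le Ck^{-1/12}$. As $b_{j_*}\ge c$, we have $\xi_{j_*}\le\phi_{j_*}$ there. Suppose that $\xi_{j+1}\le\phi_{j+1}$ on $[s,t]$. By (G3) and \eqref{eq:R},
\[
\xi_j(u)\le Re^{-(u-s)/2}+\tfrac34\phi_j,\qquad u\in[s,t].
\]
Thus $\xi_j\le\phi_j$ on $[s+Ck,t]$. Descending through all levels takes time at most $Ck^2\le k^3$, so
\begin{equation}\label{eq:flush}
\xi_j(t)\le\phi_j,\qquad1\le j\le j_* .
\end{equation}

If $V(t)\le L^2$, then \eqref{eq:flush} gives $\mu p(t)\le CL^{-6}\le V(t)^{-2}$. If $V(t)>L^2$, take $h=\lfloor\ee V(t)/16\rfloor$, which lies in $[L^{3/2},H]$. By \eqref{eq:R3}, we have $V\ge V(t)/2\ge2h$ on $[\lfloor t\rfloor-h,\lfloor t\rfloor+1]$. By (G2), $w_h\le Ck^{-1/3}$ on this interval. So (G4) gives
\[
\mu p(t)\le\mu w_1(t)^2\le\mu^{-1/3}h^{-2}\le V(t)^{-2}.
\]

Finally, let $M(u)=\max_{j\le j_*}\xi_j(u)/\phi_j$ for $u\in[t,T]$. By \eqref{eq:R}, the ratio at $j=j_*$ is bounded by a constant, and $\xi_{j+1}^d\le R^{d-1}\xi_{j+1}$ for $j<j_*$. Hence (G3) and \eqref{eq:flush} give $M(u)\le C+C\int_t^u(1+M)$. By Gr\"onwall's inequality, $\xi_1(u)\le Cd^{-3k}e^{C(u-t)}$. This is at most $1/k$ for $u-t\le c_2k$, if $c_2$ is small.
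\end{proof}

\subsection{Growth of Oscillations}
A shortage of busy servers makes the queues grow. Let $\gamma^{1/6}\le v\le u$, and suppose that the path is $v$-regular on $[s,s+u/(8\gamma)]$. Then
\begin{equation}\label{eq:rise}
Y(s)\le\ee-u\ \Longrightarrow\ V\Big(s+\frac u{8\gamma}\Big)\ge\frac{u^2}{20\gamma}.
\end{equation}
Indeed, \eqref{eq:R1} keeps $Y\le\ee-0.65u$ on this interval, and \eqref{eq:R3} gives the bound. For $u=\ee/2$, the bound is at least $H$.

The next lemma follows the queues on their way back down. Define
\[
\cK_v=\{Y\le\ee+v,\ \mu p\ge v^9/k\},\qquad T_v=C_3/(\gamma v),
\]
where $C_3$ is a sufficiently large constant.

\begin{lem}\label{lem:cycle}
Assume the hypotheses of Lemma~\ref{lem:delay}. Let $\gamma^{1/6}\le v\le v_0$, and suppose that the path is $v$-regular on $I=[s,s+T_v]\subset[0,T]$.
\begin{enumerate}[label=(\alph*),noitemsep,leftmargin=*]
\item If $v=\gamma^{1/6}$, then the path visits $\cK_v$ during $I$.
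\item If $V(s)\ge C_1v^2/\gamma$ or $Y(s)\le\ee-C_2v$, then $v<k^{-1/8}$ and the path visits $\cK_v$ during $I$.
\end{enumerate}
\end{lem}
\begin{proof}
Each of the boundedly many phases below lasts at most $C/(\gamma v)$, so all of them fit in $I$. Put $\gamma'=\gamma\bar\ee/8$. We start with two observations.

(O1) If $Y\le\ee+4v$ and $\mu p\le\gamma'/2$, then the integrand in \eqref{eq:R2} is at least $\gamma'$.

(O2) Suppose that $Y(t)\ge\ee+v$ and $V(t)\le K$, where $2\le K\le H$. Then at some time in $[t,t+6K/v]$ we have $Y\le\ee+v$ and $\mu p\ge cv^2/K$. Indeed, \eqref{eq:R3} and $V\ge0$ force $Y$ below $\ee+v/2$ within this time. During its last passage from $\ee+v$ to that level, \eqref{eq:R2} gives $\int\mu p\ge v/5$.

(a) Suppose that $\cK_v$ is not visited. Whenever $Y\le\ee+v$, we then have $\mu p<\gamma^{3/2}\le\gamma'/2$. By (O1), $Y$ reaches $\ee+v$ within time $2/\gamma'$. Now (O2) with $K=H$ gives a time at which $Y\le\ee+v$ and $\mu p\ge cv^8\ge v^9/k$. This is a contradiction.

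(b) Put $h=C_1v^2/\gamma\ge\gamma^{-2/3}$. By \eqref{eq:rise}, the second hypothesis leads to $V\ge h$ after time $C_2v/(8\gamma)$. We may therefore assume that $V(s)\ge h$. Let
\[
K=\max(k+2k^{3/4},\,10v^{-2}),
\]
which is less than $h/4$ for small $\gamma$. By \eqref{eq:R3}, we have $V\ge3h/4$ up to time $s_1=s+k^3$. From $s_1$ up to and including the first time that $V\le K$, Lemma~\ref{lem:delay}(b) applies and gives $\mu p\le V^{-2}$.

\emph{The servers overshoot.} Let $s_2\ge s_1$ be the first time that $Y\ge\ee+3v$ or $V\le h/2$. On $[s_1,s_2)$ we have $\mu p\le4/h^2\le\gamma'/2$. By (O1), $s_2-s_1\le2/\gamma'$ and
\[
Y(t)\le\ee+3.1v-\gamma'(s_2-t),\qquad s_1\le t<s_2 .
\]
Inserting this in \eqref{eq:R3} gives
\[
V(s_1)-V(s_2)\le\frac{(3.2v)^2}{2\ee\gamma'}+2<\frac h4 .
\]
So $V(s_2)>h/2$, and hence $Y(s_2)\ge\ee+3v$.

\emph{The queues fall.} Let $s_3\ge s_2$ be the first time that $Y<\ee+2v$ or $V\le K$. By \eqref{eq:R3},
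\[
V(t)\ge K/2+v(s_3-t),\qquad s_2\le t\le s_3 .
\]
Thus $s_3-s_2\le H/v$ and $\int_{s_2}^{s_3}\mu p\le2/(vK)\le v/5$. Then \eqref{eq:R2} gives $Y(s_3)\ge\ee+2v$. Therefore $V(s_3)\le K$.

\emph{The servers react.} Suppose that $v\ge k^{-1/8}$, so that $K=k+2k^{3/4}$. By Lemma~\ref{lem:delay}(b), $\mu p\le k^{-2}$ on $[s_3,s_3+c_2k]$. By \eqref{eq:R2}, $Y\ge\ee+v$ on this interval. So \eqref{eq:R3} gives
\[
V(s_3+c_2k)\le k+2k^{3/4}-ck^{7/8},
\]
which contradicts Lemma~\ref{lem:delay}(a). Hence $v<k^{-1/8}$. Since $K\le10k/v^2$, (O2) gives a time at which $Y\le\ee+v$ and $\mu p\ge cv^4/k\ge v^9/k$.
\end{proof}

From $\cK_v$, a burst of failed samplings can start an oscillation of twice the size.

\begin{lem}\label{lem:kick}
Let $\gamma^{1/6}\le v\le k^{-1/8}$. From every initial state in $\cK_v$, and for large $n$,
\[
\PP\big(Y(1)\le\ee-2C_2v\big)\ge\exp\big(-Cmv\log(k/v)\big).
\]
\end{lem}
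\begin{proof}
Give each server a Poisson clock of rate $\mu$, used when it is busy, and one of rate $\gamma$, used when it is idle. Attach an independent sample of $d$ queues to each tick.

Let $F$ be the set of initially empty queues that receive no arrival in $[0,1]$. It is independent of the clocks and samples. On $\cK_v$, $w_1$ is bounded below independently of $n$. So $|F|\ge nw_1/3$ with probability at least $1/2$. We condition on such a set $F$.

Select $\min(B,\lceil(2C_2+1)vm\rceil)$ busy servers. Require that each has a tick of its rate-$\mu$ clock in $[0,1]$ whose sample lies in $F$. These events are independent, and each has probability at least
\[
1-\exp(-3^{-d}\mu p)\ge cv^9/k .
\]
Require also that no rate-$\gamma$ clock ticks in $[0,1]$, which has probability $e^{-\gamma m}\ge e^{-vm}$. Then all selected servers and all initially idle servers are idle at time $1$. This gives $Y(1)\le\ee-2C_2v$.
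\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}}
Let $T_0=\lceil T_{v_0}\rceil+k+1$, which is of order $1/\gamma$. Let $\mathcal Q$ be the event that the stationary path avoids $\cA$ on $[-T_0,0)$. We show that $\PP(\mathcal Q)\to0$.

\emph{Activity rarely stops.} Suppose that $\cG$ holds, that the path is in $\cA$ at some time $s\in[-1,0)$, and that it avoids $\cA$ on $[0,T_0)$. If $Y(s)\le\ee/2$, then \eqref{eq:rise} gives $V\ge H$ at a time in $[0,T_0)$, a contradiction. If $V(s)\ge H$, then \eqref{eq:R3} gives $V(0)\ge H/2=C_1v_0^2/\gamma$. Lemma~\ref{lem:cycle}(b) then yields $v_0<k^{-1/8}$, which is false for large $k$. By Lemma~\ref{lem:good}, a visit in a unit interval followed by $T_0$ time units without a visit thus has probability at most $e^{-c_1m}$.

By stationarity, $T_0$ time units without a visit followed by a unit interval with a visit has the same probability. Indeed, both probabilities equal that of no visit in $T_0$ units minus that of no visit in $T_0+1$ units. Summing over the unit interval that contains the first visit, we get
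\begin{equation}\label{eq:exit}
\PP\big(\mathcal Q,\ \cA\text{ is visited in }[0,\gamma^{-2})\big)\le\lceil\gamma^{-2}\rceil e^{-c_1m}.
\end{equation}

\emph{Activity starts more easily.} For $j\ge1$, let $v_j=2^{j-1}\gamma^{1/6}$. Let $J$ be the first such index with $v_J\ge k^{-1/8}$; then $v_J\le v_0$. Set $s_1=0$. For $j<J$, let $t_j$ be the first time from $s_j$ on at which the path is in $\cK_{v_j}$, truncated at $s_j+T_{v_j}$. Put $s_{j+1}=t_j+1$.

We say that stage $j<J$ \emph{succeeds} if both of the following hold:
\begin{itemize}[noitemsep,topsep=0pt,leftmargin=*]
\item the path is $v_j$-regular on $[s_j,t_j]$;
\item if the state at $t_j$ is in $\cK_{v_j}$, then $Y(s_{j+1})\le\ee-C_2v_{j+1}$.
\end{itemize}
Stage $J$ succeeds if the path is $v_J$-regular on $[s_J,s_J+T_{v_J}]$. All stages end by time $C\gamma^{-7/6}$.

By the strong Markov property and Lemma~\ref{lem:kick}, given the path up to time $0$, all stages succeed with probability at least
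\[
2^{-J}\exp\Big(-Cm\sum_{1\le j<J}v_j\log\frac k{v_j}\Big)\ge e^{-c_1m/2}.
\]
The inequality holds because the sum is at most $Ck^{-1/8}\log k$, while $c_1$ does not depend on $k$ or $\gamma$.

Suppose that all stages succeed, that $\cG$ holds, and that $\cA$ is avoided on $[0,\gamma^{-2})$. We claim that the state at $t_j$ lies in $\cK_{v_j}$ for each $j<J$. Otherwise, take the first $j$ for which it does not. The path is then $v_j$-regular on all of $[s_j,s_j+T_{v_j}]$ and avoids $\cK_{v_j}$ there. This contradicts Lemma~\ref{lem:cycle}(a) if $j=1$, and Lemma~\ref{lem:cycle}(b) if $j>1$.

It follows that $Y(s_J)\le\ee-C_2v_J$. Lemma~\ref{lem:cycle}(b) now gives $v_J<k^{-1/8}$, a contradiction. So on $\cG$, the success of all stages forces a visit to $\cA$ in $[0,\gamma^{-2})$. By \eqref{eq:exit} and Lemma~\ref{lem:good},
\[
\PP(\mathcal Q)\,e^{-c_1m/2}\le(\gamma^{-2}+2)\,e^{-c_1m}.
\]
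Hence $\PP(\mathcal Q)\to0$ as $n\to\infty$.

\emph{Queue sizes.} With probability tending to one, $\cG$ holds and $\cA$ is visited in $[-T_0,0)$. By \eqref{eq:rise}, we then have $V\ge H$ at some time in $[-T_0,T_0]$. By \eqref{eq:R3}, $V\ge H/2$ on a subinterval of $[-T_0,2T_0]$ of length $cH$. On that subinterval, (G2) gives $X_j\ge1/2$ for $j=\lfloor H/4\rfloor$. Averaging over $[-T_0,2T_0]$ and using stationarity and symmetry, we obtain
\[
\liminf_{n\to\infty}\PP(Q_1\ge j)=\liminf_{n\to\infty}\E X_j\ge cH/T_0 .
\]
Both $H$ and $T_0$ are of order $1/\gamma$, so \eqref{eq:fail} follows.

The lower bound on $\E V=\E Q_1$ follows from \eqref{eq:fail}. The upper bound is in Lemma~\ref{lem:finite}, and the estimate of $\sum_i\pi_i$ is in Lemma~\ref{lem:pi}. That estimate gives $\pi_j\le j^{-1}\sum_i\pi_i\to0$ as $\gamma\to0$. So for small $\gamma$, $\E X_j$ does not converge to $\pi_j$. By Lemma~\ref{lem:finite}, the equilibrium is not globally stable. \qed

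\section{Conclusion}\label{sec:conc}
We studied when the mean-field equilibrium of the $\slq(d)$ switch describes its long-run behavior. For $\gamma>\mu\ee/(1+\ee)$, it is globally stable and approximates the stationary switch within $O(n^{-1/2})$. This range contains the regime $\gamma>\mu$ recommended in \cite{YVV}. For $d=1$, it is globally stable at every back-off rate. For $d\ge2$, sufficiently slow back-off makes it linearly unstable. If servers are also sufficiently scarce, the average response time grows as $1/\gamma$. This is the same order in $\gamma$ as for $d=1$, although the equilibrium predicts doubly logarithmic growth.

We do not claim that the threshold in Theorem~\ref{thm:stable} is sharp, and the values of $r_0$ and $\gamma_0$ that our proof gives are very small. It remains open to locate the exact boundary of global stability, and to decide whether Theorem~\ref{thm:fail} holds for every $r$.

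\begin{thebibliography}{99}
\bibitem{GVW} S.~Gauthier, G.~Vardoyan, and S.~Wehner, ``A control architecture for entanglement generation switches in quantum networks,'' \emph{IEEE Trans. Quantum Eng.}, vol.~4, 2023.
\bibitem{YVV} G.~X. Yau, T.~Vasantam, and G.~Vardoyan, ``Service-the-longest-queue among $d$ choices policy for quantum entanglement switching,'' arXiv:2503.22292, 2025.
\bibitem{AD} M.~Alanyali and M.~Dashouk, ``Occupancy distributions of homogeneous queueing systems under opportunistic scheduling,'' arXiv:0810.0135, 2008.
\bibitem{VDK} N.~D. Vvedenskaya, R.~L. Dobrushin, and F.~I. Karpelevich, ``Queueing system with selection of the shortest of two queues: An asymptotic approach,'' \emph{Probl. Inf. Transm.}, vol.~32, 1996.
\bibitem{Mit} M.~Mitzenmacher, ``The power of two choices in randomized load balancing,'' \emph{IEEE Trans. Parallel Distrib. Syst.}, vol.~12, 2001.
\bibitem{DS} A.~B. Dieker and T.~Suk, ``Randomized longest-queue-first scheduling for large-scale buffered systems,'' arXiv:1306.5347, 2013.
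\bibitem{Ying} L.~Ying, ``On the rate of convergence of mean-field models: Stein's method meets the perturbation theory,'' arXiv:1510.00761, 2015.
\bibitem{Gast} N.~Gast, ``Expected values estimated via mean-field approximation are $1/N$-accurate,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~1, 2017.
\bibitem{BLB} M.~Bena\"im and J.-Y. Le~Boudec, ``A class of mean field interaction models for computer and communication systems,'' \emph{Perform. Eval.}, vol.~65, 2008.
\bibitem{RSV} A.~Rybko, S.~Shlosman, and A.~Vladimirov, ``Spontaneous resonances and the coherent states of the queuing networks,'' arXiv:0708.3073, 2007.
\bibitem{SY} A.~L. Stolyar and E.~Yudovina, ``Systems with large flexible server pools: Instability of `natural' load balancing,'' arXiv:1012.4140, 2010.
\bibitem{BDFR} A.~Budhiraja, P.~Dupuis, M.~Fischer, and K.~Ramanan, ``Local stability of Kolmogorov forward equations for finite state nonlinear Markov processes,'' \emph{Electron. J. Probab.}, vol.~20, 2015.
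\bibitem{PTW} Y.~Peres, K.~Talwar, and U.~Wieder, ``Graphical balanced allocations and the $(1+\beta)$-choice process,'' \emph{Random Struct. Algorithms}, vol.~47, 2015.
\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd~ed. Springer, 2012.
\bibitem{MT} S.~P. Meyn and R.~L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd~ed. Cambridge Univ. Press, 2009.
\end{thebibliography}

\end{document}
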